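\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\NN}{\mathcal{NN}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\ch}{\operatorname{ch}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hX}{\widehat{\mathbf X}}
\newcommand{\eps}{\varepsilon}

\title{Exactly $d$ Extended Variables Are Needed\\
for Arbitrarily Deformed Moving Interfaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Extended interface physics-informed neural networks (XI-PINNs) solve parabolic
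moving interface problems with a network whose input contains, besides space and
time, a variable built from the level set function. We determine how many extended
variables are needed for convergence in the energy norm to be uniform with respect
to the deformation of the interface. In $d\ge2$ space dimensions the answer is
exactly $d$. With $d-1$ variables, however they are chosen, the worst-case error
stays above a positive constant for networks of every size. This remains true if
the weights are unrestricted and the level set function, the inverse flow map and
their derivatives are supplied in addition. With $d$ variables, namely the solutions
for $d$ random sources, the error decays algebraically in the network width, with
constants that depend only on the outer domain and the bounds on the coefficient.
No regularity of the interface, smallness of the contrast or Cordes condition is
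assumed. We also construct a loss without interface terms whose empirical minimizers
converge at a uniform algebraic rate with polynomially many collocation points.
\end{abstract}

\section{Introduction}

Diffusion through two materials that are being stretched and folded is described
by a parabolic equation whose coefficient jumps across a moving interface. Under
large deformation the interface develops many fine features, and the cost of
resolving them grows. One hope attached to neural network solvers is that a network
which is given suitable information about the interface need not grow with it. This
paper determines how much information is required.

Let $\Omega\subset\R^d$, $d\ge2$, be a bounded Lipschitz domain, let
$Q=\Omega\times(0,1)$, and fix a ball $B_0\Subset\Omega$. A smooth velocity field
$\mathcal V$, vanishing near $\partial\Omega$, carries $B_0$ to a domain
$\Omega^-(t)$ with boundary $\Gamma(t)$ and exterior $\Omega^+(t)$. Let
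$\beta=\beta^\pm$ in $\Omega^\pm(t)$, where $\beta^+\ne\beta^-$ are positive
constants. We study
\begin{equation}\label{eq:model}
\left\{
\begin{aligned}
Lu:=\partial_tu-\nabla\cdot(\beta\nabla u)&=f&&\text{in }Q,\\
u&=g&&\text{on }(\partial\Omega\times(0,1))\cup(\Omega\times\{0\}).
\end{aligned}\right.
\end{equation}
The equation is understood weakly, so it contains the transmission conditions
\[
[u]_{\Gamma(t)}=0,\qquad[\beta\nabla u\cdot\mathbf n]_{\Gamma(t)}=0 .
\]
If $\hX(\cdot,t)$ is the inverse flow map and $\phi_0$ is the quadratic polynomial
defining $B_0$, then $\phi=\phi_0\circ\hX$ is a level set function for $\Gamma(t)$.

Unfitted finite element methods treat \eqref{eq:model} on a fixed mesh that is fine
enough for the interface; see \cite{Guo}. The extended variable technique (EVT)
\cite{HLL,TLHL} instead seeks the solution in the form
\begin{equation}\label{eq:lift}
u(x,t)\approx\widetilde u_\theta(x,t,z(x,t)),
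\end{equation}
where $\widetilde u_\theta$ is a smooth network and the extended variable $z$
carries the singular behavior. Bi, Deng and Zhu \cite{BDZ} introduced the XI-PINN,
which uses \eqref{eq:lift} for moving interfaces with $z=|\phi|$ or
$z=\operatorname{sign}\phi$. They learn $\hX$ in order to follow large deformations,
and they bound the error in $L^2(0,1;H^1(\Omega))$, assuming that $u$ has a lift
$\widetilde u$ of class $H^4$. Related lifts and error estimates appear in
\cite{CJJZ,HW,Zhai}. As far as we know, the available estimates for such networks
all concern a fixed geometry and leave its influence on the constants open.

A similar representation is known in numerical homogenization. The corrector theorem
of Murat and Tartar \cite{MT} describes the oscillations of gradients along an
$H$-convergent sequence by $d$ functions, without a rate. Following the
one-directional case in \cite{BCO}, Owhadi and Zhang \cite{OZ1,OZ2} proved that
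solutions have square integrable second derivatives with respect to $d$ harmonic or
caloric coordinates, and deduced first-order convergence. Their parabolic theorem
requires a Cordes-type condition on these coordinates. They suggest that other
locally independent solutions could be used, and note that the coordinates need not
be invertible; see also \cite{BMN}. Localized bases and optimal local approximation
spaces \cite{BL,MP,SS} need no such condition, but in those results the number of
coefficient-dependent functions active at a point grows as the tolerance decreases.

To state the question precisely, let $\cH(N)$ be the class of $\tanh$ networks of
size $N$ defined in Section~\ref{sec:dnn}. For $g=0$, put
\[
E_m(N)=\sup_{\mathcal V}\ \inf_{z:Q\to\R^m}\ \sup_{\|f\|_{L^2(Q)}\le1}\
\inf_{\widetilde u_\theta\in\cH(N)}
\|u-\widetilde u_\theta(\cdot,\cdot,z)\|_{L^2(0,1;H^1(\Omega))},
\]
with the norm equal to $+\infty$ outside the space. Thus the $m$ extended variables
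may depend on the motion and on $\beta^\pm$ in any way. They may not depend on the
source, since otherwise $z=u$ would do. Our main result is the dichotomy
\begin{equation}\label{eq:main}
\inf_NE_m(N)>0\quad\text{if }m<d,\qquad\qquad
E_m(N)\le CN^{-\gamma_0}\quad\text{if }m\ge d,
\end{equation}
where $C$ and $\gamma_0>0$ depend only on $\Omega$ and $\beta^\pm$. More is true in
both directions.
\begin{itemize}
\item[(1)] The upper bound holds for every bounded measurable, uniformly elliptic,
symmetric coefficient, and for nonzero $g$ (Theorem~\ref{thm:approx}). The interface
may therefore be rough and may change its topology. The $d$ variables are computed
once and serve for all data and all accuracies.
\item[(2)] For $g=0$, a uniform algebraic rate is attained by minimizing an explicit
empirical loss (Theorem~\ref{thm:total}). The loss uses no interface points and no
normals. Neither its stability constant nor the sample size depends on the geometry.
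\item[(3)] The lower bound holds for networks of any depth with unrestricted
weights, and in a weaker norm that admits discontinuous approximations
(Theorem~\ref{thm:lower}). It persists if $\phi$, $\hX$ and finitely many of their
derivatives are supplied without being counted among the $m$ variables.
\end{itemize}

The main step for the upper bound is Theorem~\ref{thm:rank}. It says that, for any
measurable coefficient, the gradients of all solutions span only $d$ dimensions on
an average box of size $h$, up to a power of $h$. A square function estimate of the
type of Dorronsoro \cite{Do} gives this with a logarithmic error. We turn the
logarithm into a power by iterating the estimate on $(d+1)$-dimensional volumes.
Following such volumes through the scales is an idea from the work of Kusuoka
\cite{Ku}, Colding and Minicozzi \cite{CM} and Li \cite{Li}. We then use randomized
range finding \cite{HMT,BS} and a partition of unity \cite{MB}. The lower bound
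combines the coated spheres of Hashin and Shtrikman \cite{HS} with a decomposition
theorem of Kurdyka and Parusi\'nski \cite{KP}.

Section~\ref{sec:method} defines the networks, the extended variables and the loss.
Section~\ref{sec:error} contains the error analysis for $d$ variables, and
Section~\ref{sec:lower} shows that fewer cannot suffice.
Section~\ref{sec:conclusion} discusses the scope of the results.

\section{XI-PINN with $d$ extended variables}\label{sec:method}

In this section and the next, $\beta$ is any measurable field of symmetric matrices
on $Q$ with eigenvalues in $[\Lambda^{-1},\Lambda]$, where $\Lambda\ge1$. We write
$\|\cdot\|_D$ for the norm of $L^2(D)$, $\|\cdot\|=\|\cdot\|_Q$, and $\|\cdot\|_E$
for the norm of $L^2(0,1;H^1(\Omega))$. Let
\[
W=\{v\in L^2(0,1;H^1_0(\Omega)):\ \partial_tv\in L^2(0,1;H^{-1}(\Omega)),\ v(0)=0\}.
\]
The inverse of $L:W\to L^2(0,1;H^{-1}(\Omega))$ is denoted by $S$, and that of
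$\partial_t-\Delta$ by $S_0$.

\subsection{DNNs}\label{sec:dnn}

One hidden layer is enough for the upper bounds. Let $\cH(N)$ consist of the maps
\[
\NN(y;\theta)=\mathbf A^2\tanh(\mathbf A^1y+\mathbf b^1)+\mathbf b^2
\]
with at most $N$ hidden neurons and all parameters bounded by $N$ in absolute value.
The input and output dimensions will be clear from the context. We need only the
following crude form of known approximation theorems such as those in \cite{GR}.

\begin{lemma}\label{lem:net}
Let $\mathcal C$ be a closed cube, let $R\ge2$, and let
$\|G\|_{C^2(2\mathcal C)}\le R$. Then some network in $\cH(N)$, with
$N\le C_1R^{C_2}$, is within $1/R$ of $G$ in $C^1(\mathcal C)$. Here $C_2$ depends
only on the dimensions, and $C_1$ also on $\mathcal C$.
\end{lemma}

\begin{proof}
Cut $G$ off outside $\mathcal C$ and extend it periodically. Its Fej\'er mean of
degree $k$ has $C^1$ error $O(Rk^{-1}\log k)$ and coefficients of size $O(R)$. It
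therefore suffices to approximate $F=\cos$ and $F=\sin$ in $C^1([-A,A])$, $A\ge1$,
with error $O(\eps)$ and with size polynomial in $A/\eps$. The function
\[
s\mapsto F(-2A)+\frac12\int_{-2A}^{2A}F'(\tau)
\Bigl(1+\tanh\frac{s-\tau}{\eps}\Bigr)\,d\tau
\]
has this accuracy, and so has its Riemann sum with step about $\eps^3/A$.
\end{proof}

\subsection{Construction of the extended variables}

For $n\ge0$ and $h=2^{-n}$, let $\mathcal P_n$ be the family of parabolic boxes
\[
\omega=h(k+[0,1)^d)\times h^2(l+[0,1)),\qquad k\in\mathbb Z^d,\ l\in\mathbb Z,
\]
and write $h_\omega=h$. By $\lambda\omega$ we mean the concentric open box with all
$d+1$ sides multiplied by $\lambda$. Let $\mathcal I$ be the set of boxes of all
levels that are contained in $\Omega\times[0,1)$. With independent standard Gaussian
variables $\xi_{j,\omega}$, define
\begin{equation}\label{eq:z}
q_j=\sum_{\omega\in\mathcal I}h_\omega\,\xi_{j,\omega}\one_\omega,
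\qquad z_j=Sq_j,\qquad j=1,\dots,d .
\end{equation}
The maximum of the $|\xi_{j,\omega}|$ at level $n$ has second moment $O(n+1)$. Hence
the series converges uniformly almost surely, and
$\E\|q_j\|_{L^\infty}^2\le C(\Omega)$. The law of $q=(q_j)$ does not depend on
$\beta$. The extended variables are $z=(z_1,\dots,z_d)$.

\subsection{The loss function}

For training we take $g=0$ and use lifts that are affine in $z$. Let $a$ and
$c=(c_1,\dots,c_d)$ be $C^1$ functions of $(x,t)$, with $a=0$ near the parabolic
boundary. Then $v=a+c\cdot z$ belongs to $W$. The product rule and $Lz_j=q_j$ give
\begin{equation}\label{eq:split}
Lv-f=r_2-\nabla\cdot(\beta r_1),
\end{equation}
where
\begin{equation}\label{eq:res}
r_1=\nabla a+\sum_jz_j\nabla c_j,\qquad
r_2=\partial_ta+z\cdot\partial_tc+c\cdot q-\sum_j\nabla c_j\cdot\beta\nabla z_j-f .
\end{equation}
Both residuals lie in $L^2(Q)$, however rough $\beta$ is.

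Let $\Pi_n$ replace a function by its mean on each box of
$\mathcal P_n\cap\mathcal I$, and by zero on the rest of $Q$. Put
$\|r\|_*=\|\nabla S_0r\|$. The continuous loss is
\begin{equation}\label{eq:loss}
\cL_h=\|r_1\|^2+h^2\|r_2\|^2+\|\Pi_nr_2\|_*^2 .
\end{equation}
The last term is a quadratic form in the integrals $\int_\omega r_2$, and its matrix
depends only on $\Omega$ and $h$. The last two terms form a parabolic version of the
discrete negative norm of \cite{BLP}. The discrete loss $\widehat\cL_h$ is obtained
by replacing $\int_Q|r_1|^2$, $\int_Qr_2^2$ and $\int_Q\one_\omega r_2$ by their
Monte Carlo approximations
\[
I_M(y)=\frac{|Q|}{M}\sum_{i=1}^My(\mathbf s_i).
\]
The points $\mathbf s_i$ are uniform in $Q$ and independent of each other and of
$q$.

Finally, fix smooth cutoffs $\eta_h(x,t)=\eta_h^1(x)\eta_h^2(t)$ with values in
$[0,1]$. We require $\eta^1_h=0$ where $\dist(x,\R^d\setminus\Omega)\le h/8$ and
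$\eta_h^1=1$ where this distance is at least $h/4$. Likewise $\eta_h^2=0$ for
$t\le h^2/8$ and $\eta_h^2=1$ for $t\ge h^2/4$. They are chosen with
$|\nabla^i\partial_t^j\eta_h|\le C_{ij}h^{-i-2j}$. For a network
$(\NN_0,\dots,\NN_d)$ with input $(x,t)$, we set
\begin{equation}\label{eq:ansatz}
a=\eta_h\NN_0,\qquad c=(\NN_1,\dots,\NN_d),\qquad u_\theta=a+c\cdot z ,
\end{equation}
and write $\cL_h(\theta)$ and $\widehat\cL_h(\theta)$ for the resulting losses.

\section{Error analysis}\label{sec:error}

The notation $A\lesssim B$ hides a constant depending only on $\Omega$, $\Lambda$
and, once it has been introduced, a failure probability $\delta$. All exponents,
including $C$ in expressions $h^{-C}$, depend only on $\Omega$ and $\Lambda$.

Outside $Q$ we set $\beta=I$ and extend sources by zero. We continue $Sf$ to $t>1$
by solving the equation, and extend it by zero to $t<0$ and to $x\notin\Omega$. Then
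$LSf=f$ in $\Omega\times\R$ and $\|\nabla Sf\|_{\R^{d+1}}\lesssim\|f\|$. We use four
standard facts. In them $h=h_\omega$, and only finitely many values of $\lambda$ and
$\lambda'$ will occur.
\begin{itemize}
\item[(P1)] If $Lv=0$ in $\lambda\omega$ and $\lambda'<\lambda$, then $v$ is
continuous and
\[
h\|\nabla v\|_{\lambda'\omega}+|\omega|^{1/2}\sup_{\lambda'\omega}|v|
\lesssim\|v\|_{\lambda\omega}.
\]
Moreover $\|Sf\|_{L^\infty}\le\|f\|_{L^\infty}$. See \cite[Chapter III]{LSU}.
\item[(P2)] If $\partial_tv=\nabla\cdot F+F_0$ in $\lambda\omega$, and $\bar v$ is
the mean of $v$ there, then
\[
\|v-\bar v\|_{\lambda\omega}\lesssim h\|\nabla v\|_{\lambda\omega}
+h\|F\|_{\lambda\omega}+h^2\|F_0\|_{\lambda\omega}.
\]
This follows from Poincar\'e's inequality on time slices, since the equation
controls the time derivative of a smoothly weighted spatial mean.
\item[(P3)] If $2\omega$ meets $\partial\Omega\times\R$, and $v(t)\in H^1_0(\Omega)$
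is extended by zero, then $\|v\|_{3\omega}\lesssim h\|\nabla v\|_{3\omega}$. This
holds on each time slice, because $v$ vanishes on a fixed fraction of the slice.
\item[(P4)] There is $p\in(2,4]$ such that
$\|\nabla S(F_0+\nabla\cdot F)\|_{L^p(\Omega\times(0,3))}
\lesssim\|F_0\|_{L^\infty}+\|F\|_{L^\infty}$. This is the parabolic Meyers estimate
\cite{Gr,DER}.
\end{itemize}

\subsection{Stability of the loss}

The comparison of $S$ with $S_0$ in the next proof is in the spirit of the transfer
property in \cite{BO}.

\begin{lemma}\label{lem:stab}
For $r\in L^2(Q)$ and $h=2^{-n}$,
\begin{equation}\label{eq:star}
\|r\|_*\lesssim\|Sr\|_E\lesssim\|r\|_*\lesssim\|r\|,\qquad
\|r-\Pi_nr\|_*\lesssim h\|r\| .
\end{equation}
For $v=a+c\cdot z$ as in \eqref{eq:split},
\begin{equation}\label{eq:stab}
\|Sf-v\|_E\lesssim\cL_h^{1/2}\lesssim\|Sf-v\|_E+\|r_1\|+h\|r_2\| .
\end{equation}
\end{lemma}

\begin{proof}
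The difference $w=Sr-S_0r$ satisfies
\[
Lw=\nabla\cdot((\beta-I)\nabla S_0r),\qquad
(\partial_t-\Delta)w=\nabla\cdot((\beta-I)\nabla Sr).
\]
The energy estimate gives the first part of \eqref{eq:star}. Given $F\in L^2(Q)^d$,
let $\varphi$ solve $-\partial_t\varphi-\Delta\varphi=-\nabla\cdot F$ with zero
lateral and final values. Then
\[
\int_QF\cdot\nabla S_0(r-\Pi_nr)=\int_Q(r-\Pi_nr)\varphi
=\int_Qr(\varphi-\Pi_n\varphi).
\]
Apply (P2) on the boxes of $\mathcal P_n\cap\mathcal I$, and (P3) on the other boxes
that meet $Q$. This gives
$\|\varphi-\Pi_n\varphi\|\lesssim h(\|\nabla\varphi\|+\|F\|)\lesssim h\|F\|$ and
proves the second part. By \eqref{eq:split},
$\|v-Sf-Sr_2\|_E\lesssim\|r_1\|$. Together with \eqref{eq:star}, this yields both
inequalities in \eqref{eq:stab}.
\end{proof}

\subsection{The local dimension of the solution space}

For a box $\omega$, let $\cS(\omega)$ be the space of weak solutions of $Lv=0$ in
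$3\omega$ with $v,\nabla v\in L^2(3\omega)$, modulo constants. By (P2) it is a
Hilbert space with norm $\|\nabla v\|_{3\omega}$. For $\omega\in\mathcal P_n$, let
$\ch_k(\omega)$ be the set of boxes of $\mathcal P_{n+k}$ contained in $\omega$. If
$\omega'\in\ch_k(\omega)$, then $3\omega'\subset3\omega$, and restriction defines a
contraction
\[
R_{\omega'\omega}:\cS(\omega)\to\cS(\omega').
\]
For $k\ge1$ it is Hilbert--Schmidt, by the argument that gives \eqref{eq:bessel}
below. We denote singular values by $s_1\ge s_2\ge\cdots$.

\begin{theorem}\label{thm:rank}
There are $\alpha>0$ and $C$, depending only on $d$ and $\Lambda$, such that
\[
\sum_{\omega'\in\ch_k(\omega)}s_{d+1}(R_{\omega'\omega})^2\le C2^{-\alpha k}
\qquad\text{for all boxes $\omega$ and all }k\ge1 .
\]
\end{theorem}

\begin{proof}
Only the local estimates in (P1) and (P2) are used, so the constants depend only on
$d$ and $\Lambda$. In the first two steps we rescale parabolically so that
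$h_\omega=1$. This does not change the singular values.

\emph{Step 1: bounds for an orthonormal basis.}
Represent the elements of $\cS(\omega)$ by functions with mean zero, and let $(v_i)$
be an orthonormal basis. By (P1) and (P2), evaluation at a point of
$\frac{11}4\omega$ is a functional of norm $\lesssim1$. Bessel's inequality gives
$\sum_iv_i^2\lesssim1$ on that box. Applying (P1) to each $v_i$ and summing, we get
\begin{equation}\label{eq:bessel}
\sum_i\bigl(\|v_i\|_{\frac52\omega}^2+\|\nabla v_i\|_{\frac52\omega}^2\bigr)\lesssim1 .
\end{equation}
For $k\ge2$, the boxes $5\omega'$ with $\omega'\in\ch_k(\omega)$ lie in $2\omega$ and
have bounded overlap. Hence
\begin{equation}\label{eq:s1}
\sum_{\omega'\in\ch_k(\omega)}s_1(R_{\omega'\omega})^2
\le\sum_{\omega'}\sum_i\|\nabla v_i\|_{3\omega'}^2\lesssim1,\qquad k\ge2 .
\end{equation}
Let $w_i=\zeta v_i$, where $\zeta\in C_c^\infty(\frac52\omega)$ equals $1$ on
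$2\omega$. Then
\[
\partial_tw_i=\nabla\cdot(\zeta\beta\nabla v_i)-\nabla\zeta\cdot\beta\nabla v_i
+v_i\partial_t\zeta ,
\]
so \eqref{eq:bessel} bounds
$\sum_i(\|w_i\|_{L^2(\R;H^1)}^2+\|\partial_tw_i\|_{L^2(\R;H^{-1})}^2)$. Let
$(\xi,\tau)$ be the Fourier variables and put $\varrho^2=|\xi|^2+|\tau|$. Since
$2|\tau|\le1+|\xi|^2+\tau^2/(1+|\xi|^2)$, we obtain
\begin{equation}\label{eq:fourier}
\sum_i\int\varrho^2|\widehat w_i|^2\,d\xi\,d\tau\lesssim1 .
\end{equation}

\emph{Step 2: summation over the scales.}
Let $k\ge2$, $h=2^{-k}$ and $\omega'\in\ch_k(\omega)$. Let $\pi_{\omega'}$ be the
orthogonal projection of $L^2(5\omega')$ onto the functions that are affine in $x$
and independent of $t$. The condition $\nabla\pi_{\omega'}v=0$ defines a closed
subspace of $\cS(\omega)$ of codimension at most $d$. On this subspace
$v-\pi_{\omega'}v$ is again a solution, so (P1) gives
$\|\nabla v\|_{3\omega'}\lesssim h^{-1}\|v-\pi_{\omega'}v\|_{5\omega'}$. By the
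min--max principle and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:minmax}
s_{d+1}(R_{\omega'\omega})^2\lesssim
h^{-2}\sum_i\|w_i-\pi_{\omega'}w_i\|_{5\omega'}^2 .
\end{equation}
For any function $w$, the quantity $\|w-\pi_{\omega'}w\|_{5\omega'}$ is at most
$\|w\|_{5\omega'}$. By averaging in time and using Poincar\'e's inequality, it is
also $\lesssim h^2(\|\nabla^2w\|_{5\omega'}+\|\partial_tw\|_{5\omega'})$. Use the
first bound for the part of $w_i$ with frequencies $\varrho>1/h$, and the second for
the rest. Then
\[
\sum_{\omega'\in\ch_k(\omega)}\|w_i-\pi_{\omega'}w_i\|_{5\omega'}^2
\lesssim\int\min\{1,h^4\varrho^4\}\,|\widehat w_i|^2\,d\xi\,d\tau .
\]
Since $\sum_k4^k\min\{1,16^{-k}\varrho^4\}\lesssim\varrho^2$, it follows from
\eqref{eq:fourier} and \eqref{eq:minmax} that
\begin{equation}\label{eq:square}
\sum_{k\ge2}\ \sum_{\omega'\in\ch_k(\omega)}s_{d+1}(R_{\omega'\omega})^2\lesssim1 .
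\end{equation}

\emph{Step 3: iteration.}
Define
\[
J(\omega',\omega)=\bigl\|{\textstyle\bigwedge^{d+1}}R_{\omega'\omega}\bigr\|^{2/(d+1)}\le1 .
\]
For $\omega'\ne\omega$ this equals $(s_1\cdots s_{d+1})^{2/(d+1)}$, and therefore
\[
s_{d+1}^2\le J\le(s_1^2)^{d/(d+1)}(s_{d+1}^2)^{1/(d+1)} .
\]
Restrictions compose, so
$J(\omega'',\omega)\le J(\omega'',\omega')J(\omega',\omega)$ whenever
$\omega''\subset\omega'\subset\omega$.

Given $k_0\ge2$, the inner sum in \eqref{eq:square} is $\lesssim1/k_0$ for some
$k=k(\omega)\in[2,k_0]$. H\"older's inequality and \eqref{eq:s1} give
\[
\sum_{\omega'\in\ch_{k(\omega)}(\omega)}J(\omega',\omega)\lesssim k_0^{-1/(d+1)} .
\]
Fix $k_0=k_0(d,\Lambda)$ so large that the left side is at most $1/2$. This choice
works for every box. Put
$\Sigma(k)=\sup_\omega\sum_{\omega'\in\ch_k(\omega)}J(\omega',\omega)$. Factoring
through the generation $k(\omega)$, we find
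\[
\Sigma(k)\le\tfrac12\max_{2\le j\le k_0}\Sigma(k-j)\qquad\text{for }k\ge k_0 .
\]
For $k<k_0$ we have $\Sigma(k)\le2^{(d+2)k_0}$. Induction gives
$\Sigma(k)\le2^{(d+2)k_0+1}2^{-k/k_0}$, which proves the theorem with
$\alpha=1/k_0$.
\end{proof}

\subsection{Approximation error}

The $d$ dominant directions provided by Theorem~\ref{thm:rank} change from box to
box. We show next that the fixed functions \eqref{eq:z} capture them on most boxes
of every level. Let $\mathcal T_n$ be the set of $\omega\in\mathcal P_n$ such that
$2\omega$ meets $Q$. Define the Hilbert--Schmidt operator
\[
K:\ell^2(\mathcal I)\to L^2(Q),\qquad
Kb=\sum_{\omega\in\mathcal I}h_\omega b_\omega\one_\omega ,
\]
and write $|b|$ for the norm of $\ell^2(\mathcal I)$.

\begin{lemma}\label{lem:frame}
There is $\mu\in(0,1/12]$ with the following property. For every $\beta$ and
$\delta\in(0,1)$ there is an event $\mathcal G$ of probability at least $1-\delta$
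on which $\|q\|_{L^\infty}\lesssim1$ and on which, for all $n\ge2$ and all
$b\in\ell^2(\mathcal I)$, there are vectors $c_\omega\in\R^d$ with
\begin{equation}\label{eq:frame}
|c_\omega|\le h^{-4\mu}|b|,\qquad
\sum_{\omega\in\mathcal T_n}\|\nabla(SKb-c_\omega\cdot z)\|_{3\omega}^2
\lesssim h^{2\mu}|b|^2,\qquad h=2^{-n}.
\end{equation}
\end{lemma}

\begin{proof}
Let $T_\omega b=\nabla SKb|_{3\omega}\in L^2(3\omega)^d$. Then
$\|T_\omega\|_\HS^2=\E\|\nabla z_1\|_{3\omega}^2$, and the sum of these numbers over
any one level is $\lesssim1$. Let $\tau_\omega$ be the Hilbert--Schmidt distance from
$T_\omega$ to the operators of rank at most $d$. We first prove that
\begin{equation}\label{eq:tail}
\sum_{\omega\in\mathcal T_n}\tau_\omega^2\lesssim h^{12\mu},\qquad
\mu:=\tfrac1{24}\min\{\alpha,1-2/p\}.
\end{equation}

Let $\omega_0$ be the box of level $\lfloor n/2\rfloor$ containing $\omega$. Its
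size $\rho=h_{\omega_0}$ is comparable to $h^{1/2}$. Suppose that
$3\omega_0\subset\Omega\times\R$. In $3\omega_0$ write $SKb=v+v'$, where $Lv'=Kb$
and $v'$ vanishes on the parabolic boundary of $3\omega_0$. Then
$v\in\cS(\omega_0)$ and
$\|\nabla v'\|_{3\omega_0}\lesssim\rho\|Kb\|_{3\omega_0}$. The operators
$H_{\omega_0}b=v$ and $H'_{\omega_0}b=\nabla v'$ therefore satisfy
\[
\sum_{\omega_0}\|H'_{\omega_0}\|_\HS^2\lesssim\rho^2,\qquad
\sum_{\omega_0}\|H_{\omega_0}\|_\HS^2\lesssim1 .
\]
Replacing $R_{\omega\omega_0}$ by its best approximation of rank $d$ shows that
\[
\tau_\omega\le s_{d+1}(R_{\omega\omega_0})\|H_{\omega_0}\|_\HS
+\|\one_{3\omega}H'_{\omega_0}\|_\HS .
\]
By Theorem~\ref{thm:rank}, these boxes contribute $\lesssim(h/\rho)^\alpha+\rho^2$
to \eqref{eq:tail}. For the remaining boxes, $3\omega$ lies in a layer of measure
$\lesssim\rho$ around $\partial\Omega\times(-3,3)$. There we use
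$\tau_\omega^2\le\E\|\nabla z_1\|_{3\omega}^2$. By H\"older's inequality and (P4),
they contribute $\lesssim\rho^{1-2/p}$. This proves \eqref{eq:tail}.

Now fix $\omega$, and let $b^1,\dots,b^d$ be orthonormal leading right singular
vectors of $T_\omega$, completed arbitrarily if the rank is smaller than $d$. They
are deterministic. Hence
$\Xi_{ij}=\sum_{\omega'\in\mathcal I}b^i_{\omega'}\xi_{j,\omega'}$ defines a standard
Gaussian $d\times d$ matrix, and
\[
\nabla z_j|_{3\omega}=\sum_{i=1}^d\Xi_{ij}T_\omega b^i+Y_j,\qquad
\E\|Y_j\|_{3\omega}^2=\tau_\omega^2 .
\]
The length of the $j$th row of $\Xi^{-1}$ is the reciprocal of the distance from the
$j$th column of $\Xi$ to the span of the others. This distance is distributed as the
modulus of a standard Gaussian variable. Thus
$\mathbb P(\|\Xi^{-1}\|>\lambda)\lesssim1/\lambda$.

Take $\lambda=h^{-4\mu}$. Set $c_\omega=\Xi^{-1}(\langle b,b^i\rangle)_{i\le d}$ if
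$\|\Xi^{-1}\|\le\lambda$, and $c_\omega=0$ otherwise. Then $|c_\omega|\le\lambda|b|$
and $\|\nabla(SKb-c_\omega\cdot z)\|_{3\omega}\le\Theta_\omega|b|$, where
\[
\Theta_\omega=\tau_\omega+\lambda\Bigl(\sum_j\|Y_j\|_{3\omega}^2\Bigr)^{1/2}
+\one_{\{\|\Xi^{-1}\|>\lambda\}}\|T_\omega\|_\HS
\]
does not depend on $b$. By \eqref{eq:tail},
$\E\sum_{\omega\in\mathcal T_n}\Theta_\omega^2
\lesssim\lambda^2h^{12\mu}+\lambda^{-1}\lesssim h^{4\mu}$. Consequently
\[
\|q\|_{L^\infty}^2+\sum_{n\ge2}2^{2\mu n}\sum_{\omega\in\mathcal T_n}\Theta_\omega^2
\]
has expectation at most $C(\Omega,\Lambda)$. Markov's inequality gives the event
$\mathcal G$.
\end{proof}

\begin{lemma}\label{lem:glue}
Put $\gamma=\mu/(d+4)$. On $\mathcal G$, for every $f$ with $\|f\|\le1$ and every
$h=2^{-n}\le1/4$, there are smooth functions $a$ and $c$ such that $\eta_ha=a$,
$\|(a,c)\|_{C^2(\R^{d+1})}\lesssim h^{-5}$, and
\[
\|Sf-a-c\cdot z\|_E+\|r_1\|+h\|r_2\|\lesssim h^\gamma .
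\]
\end{lemma}

\begin{proof}
Let $l=\lfloor\gamma n\rfloor$, $\bar f=\Pi_lf$ and $\bar u=S\bar f$. By
\eqref{eq:star}, $\|Sf-\bar u\|_E\lesssim h^\gamma$. Also $\bar f=Kb$ for a sequence
$b$ supported on level $l$, with $|b|\le2^{l(d+4)/2}\le h^{-\mu/2}$. Take $c_\omega$
from Lemma~\ref{lem:frame}. Let $a_\omega$ be the mean of $\bar u-c_\omega\cdot z$
over $2\omega$ if $2\omega\subset\Omega\times(0,\infty)$, and let $a_\omega=0$
otherwise. Put
\[
e_\omega=\bar u-a_\omega-c_\omega\cdot z,\qquad f_\omega=\bar f-c_\omega\cdot q .
\]
Then $Le_\omega=f_\omega$ in $\Omega\times\R$, and
\[
\|e_\omega\|_{2\omega}\lesssim h\|\nabla e_\omega\|_{3\omega}+h^2\|f_\omega\|_{3\omega}.
\]
This is (P2) if $2\omega\subset\Omega\times(0,\infty)$, and (P3) if $2\omega$ meets
$\partial\Omega\times\R$. In the remaining case it follows from (P2), because
$e_\omega$ vanishes for $t<0$, which is at least a quarter of $2\omega$. Since
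$h^{1-4\mu}\le h^\mu$, \eqref{eq:frame} now gives
\begin{equation}\label{eq:local}
\sum_{\omega\in\mathcal T_n}\bigl(h^{-2}\|e_\omega\|_{2\omega}^2
+\|\nabla e_\omega\|_{2\omega}^2+h^2\|f_\omega\|_{2\omega}^2\bigr)\lesssim h^\mu .
\end{equation}

Let $\psi_\omega\in C_c^\infty(\frac32\omega)$, $\omega\in\mathcal P_n$, be a
partition of unity made of rescaled translates of one function. With sums over
$\mathcal T_n$, set $a=\sum\psi_\omega a_\omega$ and $c=\sum\psi_\omega c_\omega$.
The choice of the $a_\omega$ ensures that $\eta_ha=a$. We have
$|c_\omega|\le h^{-1}$, and $|a_\omega|\lesssim h^{-1}$ by the maximum principle.
This gives the $C^2$ bound. In $Q$ the derivatives of the $\psi_\omega$ sum to zero,
so
\begin{gather*}
\bar u-a-c\cdot z=\sum\psi_\omega e_\omega,\qquad
r_1=-\sum e_\omega\nabla\psi_\omega,\\
r_2=\sum\bigl(\nabla\psi_\omega\cdot\beta\nabla e_\omega
-e_\omega\partial_t\psi_\omega-\psi_\omega f_\omega\bigr)+\bar f-f .
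\end{gather*}
The supports have bounded overlap, $|\nabla\psi_\omega|\lesssim h^{-1}$ and
$|\partial_t\psi_\omega|\lesssim h^{-2}$. The claim follows from \eqref{eq:local}
and $h^{\mu/2}\le h^\gamma$.
\end{proof}

We can now prove the upper bound in \eqref{eq:main}. The networks in the next
theorem have input $(x,t,z)\in\R^{2d+1}$, as in \eqref{eq:lift}.

\begin{theorem}\label{thm:approx}
There is $\gamma_0=\gamma_0(\Omega,\Lambda)>0$ such that, for every $\beta$ and
$\delta\in(0,1)$, the $d$ variables \eqref{eq:z} have the following property with
probability at least $1-\delta$. For all $N\ge1$ and all data with
$\|f\|_{L^2(Q)}+\|g\|_{C^2(\R^{d+1})}\le1$, the solution of \eqref{eq:model}
satisfies
\[
\inf_{\widetilde u_\theta\in\cH(N)}
\|u-\widetilde u_\theta(\cdot,\cdot,z)\|_{L^2(0,1;H^1(\Omega))}
\le C(\Omega,\Lambda,\delta)\,N^{-\gamma_0}.
\]
\end{theorem}

\begin{proof}
We work on $\mathcal G$. We claim that, for some $\gamma_1>0$ and every small dyadic
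$h$, there are $a$ and $c$ with
\begin{equation}\label{eq:affine}
\|(a,c)\|_{C^2}\lesssim h^{-C},\qquad\|u-a-c\cdot z\|_E\lesssim h^{\gamma_1}.
\end{equation}
By linearity and Lemma~\ref{lem:glue}, it suffices to consider $f=0$. Then
$\|u\|_E\lesssim1$. Let $\rho$ be a small dyadic number, and put $\eta=\eta_\rho$
and $\eta'=\eta_{\rho/2}$, so that $\eta'=1$ on the support of $\eta$. Since
$u-g=S(\nabla\cdot(\beta\nabla g)-\partial_tg)$, (P3) and (P4) give
\[
\|(1-\eta)(u-g)\|_E\lesssim\rho^{1/2-1/p}.
\]
Let $w\in W$ solve $Lw+\rho^{-6}w=-\nabla\cdot(u\beta\nabla\eta')$. Testing with $w$
gives $\|w\|\lesssim\rho^2$. The right side vanishes where $\eta\neq0$, so testing
with $\eta^2w$ gives $\|\eta w\|_E\lesssim\rho^{-1}\|w\|\lesssim\rho$. The function
$u'=\eta'u-w$ belongs to $W$, and
\[
Lu'=u\,\partial_t\eta'-\nabla\eta'\cdot\beta\nabla u+\rho^{-6}w,
\qquad\|Lu'\|\lesssim\rho^{-4}.
\]
Lemma~\ref{lem:glue} provides $v'=a'+c'\cdot z$ with
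$\|u'-v'\|_E\lesssim\rho^{-4}h^\gamma$. Now
\[
u-(1-\eta)g-\eta v'=(1-\eta)(u-g)+\eta w+\eta(u'-v'),
\]
and the norm of the right side is $\lesssim\rho^{1/2-1/p}+\rho^{-5}h^\gamma$. Taking
$\rho$ comparable to $h^{\gamma/6}$ proves \eqref{eq:affine}, with
$a=(1-\eta)g+\eta a'$ and $c=\eta c'$.

On $\mathcal G$ the range of $(x,t,z)$ lies in a fixed cube, and
$\|\nabla z\|\lesssim1$. Apply Lemma~\ref{lem:net} to
$G(x,t,\zeta)=a(x,t)+c(x,t)\cdot\zeta$. It gives a network of size
$\lesssim h^{-C}$ within $h$ of $G$ in $C^1$. By the chain rule, using this network
in place of $G$ changes the error in \eqref{eq:affine} by $\lesssim h$. For large
$N$ we choose $h$ comparable to $N^{-1/C}$. For bounded $N$ the zero network
suffices.
\end{proof}

\subsection{Statistical error and total error}

As in \cite{BDZ}, the error of the trained network has an approximation part, a
statistical part and an optimization part. For the ansatz \eqref{eq:ansatz}, the last
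one is
\[
\mathcal E_{\rm opt}(\theta)=\widehat\cL_h(\theta)-\inf_{\cH(N)}\widehat\cL_h .
\]

\begin{theorem}\label{thm:total}
There are exponents $\kappa,\kappa'$, depending only on $\Omega$ and $\Lambda$, and
constants $C,h_0>0$, depending also on $\delta$, such that the following holds. Let
$h=2^{-n}\le h_0$, $N=\lceil h^{-\kappa}\rceil$ and $M\ge h^{-\kappa'}$. Let $\beta$
be arbitrary, $g=0$ and $\|f\|_{L^\infty}\le1$. Then, with probability at least
$1-2\delta$, every network in $\cH(N)$ satisfies
\[
\|u-u_\theta\|_{L^2(0,1;H^1(\Omega))}^2
\le C\bigl(h^{2\gamma}+\mathcal E_{\rm opt}(\theta)\bigr).
\]
\end{theorem}

\begin{proof}
Fix a realization of $q$ in $\mathcal G$. By Lemma~\ref{lem:net}, for suitable
$\kappa$ and $h_0$, some network in $\cH(N)$ is within $h^5$ of the pair $(a,c)$ of
Lemma~\ref{lem:glue} in $C^1(\overline Q)$. Since $\eta_ha=a$, its residuals differ
from those of $(a,c)$ by $\lesssim h$ in $L^2(Q)$. Lemma~\ref{lem:stab} gives
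\begin{equation}\label{eq:inf}
\inf_{\cH(N)}\cL_h^{1/2}\lesssim h^\gamma .
\end{equation}

By (P4), the vector $Y=(1,z,q,\beta\nabla z,f)$ is bounded in $L^p(Q)$. For every
network in $\cH(N)$, the functions $a$ and $c$ in \eqref{eq:ansatz} have $C^2$ norm
$\lesssim h^{-C}$. By \eqref{eq:res}, each integral in the loss is thus a sum of
boundedly many terms $\int_Q\varphi y$. Here $\|\varphi\|_{C^1}\lesssim h^{-C}$, and
$y$ belongs to the list of functions $Y_iY_j$ and $\one_\omega Y_i$. This list does
not depend on $\theta$, has $\lesssim h^{-d-2}$ members, and is bounded in
$L^{p/2}(Q)$.

Cut $Q$ into $\lesssim\ell^{-d-1}$ pieces $D$ of diameter at most $\ell$. For
independent centered variables $Z_i$ and $1\le r\le2$, the von Bahr--Esseen
inequality \cite{vBE} states that $\E|\sum Z_i|^r\le2\sum\E|Z_i|^r$. With $r=p/2$ it
gives $\E|I_M(\one_Dy)-\int_Dy|\lesssim M^{-(1-2/p)}$. Replacing $\varphi$ by a
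constant on each piece and optimizing $\ell$, we get
\[
\E\sup_{\|\varphi\|_{C^1(\R^{d+1})}\le1}\Bigl|I_M(\varphi y)-\int_Q\varphi y\Bigr|
\lesssim\ell+\ell^{-d-1}M^{-(1-2/p)}\lesssim M^{-\sigma},
\qquad\sigma=\frac{1-2/p}{d+2}.
\]
For the first two terms of \eqref{eq:loss} we use $|\sqrt A-\sqrt B|\le|A-B|^{1/2}$.
For the third we use the triangle inequality and
$\|\,|\omega|^{-1}\one_\omega\|_*\lesssim h^{-(d+2)/2}$. It follows that
\[
\mathcal E_{\rm stat}:=\sup_{\cH(N)}\bigl|\widehat\cL_h^{1/2}-\cL_h^{1/2}\bigr|
\qquad\text{satisfies}\qquad
\E\,\mathcal E_{\rm stat}\lesssim h^{-C}M^{-\sigma/2}.
\]
For $\kappa'$ large, Markov's inequality gives $\mathcal E_{\rm stat}\lesssim h$ with
conditional probability at least $1-\delta$. Finally, by \eqref{eq:stab},
\[
\|u-u_\theta\|_E\lesssim\cL_h(\theta)^{1/2}
\le\inf_{\cH(N)}\cL_h^{1/2}+2\mathcal E_{\rm stat}+\mathcal E_{\rm opt}(\theta)^{1/2},
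\]
and \eqref{eq:inf} finishes the proof.
\end{proof}

\section{Failure of $d-1$ extended variables}\label{sec:lower}

We return to two phases with $\beta^+\neq\beta^-$, where $\Omega^-(t)$ is the image
of $B_0$ under a smooth flow, and we take $g=0$. The obstruction is the following.
Gradients of solutions can oscillate in $d$ independent directions. But the joint
graph of $d$ networks that share $d-1$ extended variables lies in a hypersurface of
bounded complexity.

\subsection{Definable networks}

Fix an o-minimal expansion of the real field \cite{vdD}, for instance the one
generated by the exponential function \cite{Wi}. An \emph{ansatz} is a definable
real function $G(\theta,x,t,P,\zeta)$, where $\theta$ ranges over a
finite-dimensional space and $\zeta\in\R^{d-1}$. Into the slot $P$ we insert
$j^k\hX(x,t)$, the list of all space-time derivatives of $\hX$ of order at most $k$.
The order $k$ is part of the ansatz.

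Any fixed architecture with $\tanh$, sigmoid or ReLU activations and arbitrary real
weights is an ansatz. It may also use $|\phi|$, $\operatorname{sign}\phi$, and the
normals and curvatures of the level sets of $\phi$, since these are semialgebraic
functions of $j^2\hX$. In particular, it may use a different network in each phase,
or have the product form $a+c\cdot z$ with networks $a$ and $c$.

We use the following theorem of Kurdyka and Parusi\'nski \cite[Section 1]{KP}. There
is a constant $C_D$ such that every definable family of subsets of $\R^D$ splits into
finitely many definable families whose members are $C_D$-quasiconvex. This means that
any two points of a member are joined inside it by a piecewise $C^1$ arc of length at
most $C_D$ times their distance.

\begin{lemma}\label{lem:flat}
Let $(Y_s)$ be a definable family of subsets of $\R^D$ of dimension less than $D$,
and let $\vartheta>0$. There is a finite list of unit vectors $\nu_j$, independent of
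$s$, such that $Y_s=\bigcup_jY_s^j$ and
\begin{equation}\label{eq:flat}
|\nu_j\cdot(y-y')|\le\vartheta|y-y'|\qquad\text{for all }y,y'\in Y_s^j .
\end{equation}
\end{lemma}

\begin{proof}
By $C^1$ cell decomposition \cite[Chapter 7]{vdD}, we may assume that each nonempty
$Y_s$ is a $C^1$ submanifold of positive codimension. Take a finite
$(\vartheta/C_D)$-net of the unit sphere. At each point of $Y_s$, some vector $\nu$
of the net has tangential component of length at most $\vartheta/C_D$. Split the
family according to the first such $\nu$. This is a definable splitting, and we split
each part further into quasiconvex pieces. Along an arc $y(\cdot)$ in one piece we
have $|\nu\cdot\dot y|\le(\vartheta/C_D)|\dot y|$. Integration gives
\eqref{eq:flat}.
\end{proof}

\subsection{Construction of the interfaces}

\begin{lemma}\label{lem:geometry}
There are sources $f_1,\dots,f_d\in C^\infty(\overline Q)$, a ball
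$\Omega_0\Subset\Omega$ and constants $m_0,s_0,C_0>0$ with the following property.
For every small $\eps>0$ there are a velocity field
$\mathcal V_\eps\in C_c^\infty(Q;\R^d)$, a Lipschitz map $\chi_\eps:\Omega\to\R^d$
and a compact set $Z_\eps\subset\Omega_0$ such that:
\begin{itemize}
\item[(i)] $|\chi_\eps|\le C_0\eps$ and $|\nabla\chi_\eps|\le C_0$;
\item[(ii)] $|Z_\eps|\ge m_0$, and the least singular value of $\nabla\chi_\eps$ is
at least $s_0$ on $Z_\eps$;
\item[(iii)] $\hX(x,t)=x$ near $Z_\eps\times[0,1]$;
\item[(iv)] the vector $u_\eps$ of solutions with sources $f_1,\dots,f_d$ satisfies
$\nabla(u_\eps-x-\chi_\eps)\to0$ in $L^2(\Omega_0\times(\frac12,1))$ as $\eps\to0$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Coated spheres.} In the unit ball, let the coefficient be $\beta^-$ in the
core $|y|<1/2$ and $\beta^+$ in the shell. Put
\[
\chi(y)=\varkappa\bigl(\min\{2^d,|y|^{-d}\}-1\bigr)y,\qquad
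\varkappa=\frac{\beta^+-\beta^-}{(2^d-1)\beta^-+(1+(d-1)2^d)\beta^+}\ne0 ,
\]
and $\bar\beta=\beta^+(1-d\varkappa)$. The functions $y_j+\chi^j$ are continuous, and
harmonic in the core and in the shell. The value of $\varkappa$ makes their fluxes
continuous at $|y|=1/2$. On $|y|=1$ we have $\chi=0$, and the flux is
$\bar\beta y_j$. In the shell, $\nabla\chi$ is symmetric with eigenvalues
$\varkappa(|y|^{-d}-1)$ and $-\varkappa((d-1)|y|^{-d}+1)$.

Cover $\Omega$, up to a null set, by balls $B(x_i,r_i)\Subset\Omega$ with disjoint
closures and $r_i\le\eps$. Let $A_\eps$ be the union of their cores, and let
$\beta'_\eps$ equal $\beta^-$ on $A_\eps$ and $\beta^+$ elsewhere. Define
$\chi_\eps(x)=r_i\chi((x-x_i)/r_i)$ in the $i$th ball, and $\chi_\eps=0$ outside the
balls. Then (i) holds. With $\mathbf e_j$ the coordinate vectors, the bounded fields
\[
F_\eps^j=\beta'_\eps(\mathbf e_j+\nabla\chi_\eps^j)-\bar\beta\mathbf e_j
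\]
are divergence free in each ball and have zero normal component on its boundary.
Hence they are divergence free in $\Omega$ and have mean zero on each ball. In
particular $F_\eps^j\rightharpoonup0$ in $L^2(\Omega)$.

Choose $\Omega_0$ with closure disjoint from $\overline{B_0}$. For small $\eps$,
finitely many of the balls lie in $\Omega_0$ and fill half of its volume. Let
$Z_\eps$ be the union of the corresponding closed balls
$\overline B(x_i+\frac34r_i\mathbf e_1,r_i/8)$. Then (ii) holds with
$m_0=8^{-d}|\Omega_0|/2$ and $s_0=|\varkappa|((8/7)^d-1)$.

\emph{The flow.} Select finitely many cores that cover $A_\eps$ up to measure
$\eps/3$. Their closures and $\overline{B_0}$ lie in the open set
$O=\Omega\setminus Z_\eps$, which is connected because $d\ge2$. We use three
diffeomorphisms, each produced by a smooth flow with compact support in $O$.

Choose one point on an open diameter of $B_0$ for each selected core. Since $d\ge2$,
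these distinct points can be moved to the centers of the cores by such a
diffeomorphism $\Psi_2$. Let $\Psi_1$ fix the diameter and squeeze $B_0$ towards it
so strongly that $|\Psi_2\Psi_1B_0|<\eps/3$. The set $\Psi_2\Psi_1B_0$ contains a
neighborhood of each center. Let $\Psi_3$ be supported in the selected cores and
expand these neighborhoods radially until they fill the cores up to measure
$\eps/3$. Then
\[
|(\Psi_3\Psi_2\Psi_1B_0)\,\triangle\,A_\eps|\le\eps .
\]
Let $\mathcal V_\eps$ perform $\Psi_1$, $\Psi_2$ and $\Psi_3$ in turn during
$0<t<1/4$, and vanish afterwards. Then (iii) holds. For $t\ge1/4$, the resulting
coefficient $\beta_\eps$ differs from $\beta'_\eps$ on a set of measure at most
$\eps$.

\emph{The solutions.} Fix $\bar u_i\in C_c^\infty(\Omega\times(\frac14,\infty))$ with
$\bar u_i=x\cdot\mathbf e_i$ on $\Omega_0\times[\frac12,1]$, and set
$f_i=\partial_t\bar u_i-\bar\beta\Delta\bar u_i$. The function
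$U_i=\bar u_i+\chi_\eps\cdot\nabla\bar u_i$ belongs to $W$, and its gradient is
bounded uniformly in $\eps$. With summation over $j$,
\begin{align*}
\partial_tU_i-\nabla\cdot(\beta_\eps\nabla U_i)-f_i
={}&\chi_\eps\cdot\nabla\partial_t\bar u_i-F_\eps^j\cdot\nabla\partial_j\bar u_i\\
&-\nabla\cdot\bigl(\beta'_\eps\chi_\eps^j\nabla\partial_j\bar u_i
+(\beta_\eps-\beta'_\eps)\nabla U_i\bigr).
\end{align*}
Each term on the right tends to zero in $L^2(0,1;H^{-1}(\Omega))$. For the second
term this follows from the compact embedding $L^2(\Omega)\subset H^{-1}(\Omega)$ and
dominated convergence. The energy estimate gives (iv).
\end{proof}

\subsection{The lower bound}

For a function $v$ on $Q$, put $|v|_{\rm TV}=\int_0^1|D_xv(\cdot,t)|(\Omega)\,dt$,
where $|D_xv|$ is the spatial total variation. We set $|v|_{\rm TV}=\infty$ if
$v\notin L^1(Q)$. This quantity allows jumps across the interface, and
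$|v|_{\rm TV}\le|Q|^{1/2}\|v\|_E$.

\begin{theorem}\label{thm:lower}
Let $d\ge2$ and $\beta^+\ne\beta^-$. There are sources
$f_1,\dots,f_d\in C^\infty(\overline Q)$ and a constant $c_0>0$ such that, for every
ansatz $G$, there is a velocity field $\mathcal V\in C_c^\infty(Q;\R^d)$ for which
the corresponding solutions $u_1,\dots,u_d$ satisfy
\[
\sum_{i=1}^d\bigl|u_i-G(\theta_i,\cdot,\cdot,j^k\hX,z)\bigr|_{\rm TV}\ge c_0
\]
for every map $z:Q\to\R^{d-1}$ and all parameters $\theta_1,\dots,\theta_d$.
\end{theorem}

\begin{proof}
Use the objects of Lemma~\ref{lem:geometry}, and let $c_0=m_0s_0/24$. Suppose that
for some $G$ the inequality fails for every $\mathcal V_\eps$ along a sequence
$\eps\to0$. Let $v_\eps:Q\to\R^d$ be the vector of the $d$ approximations. By (iv),
for small $\eps$ there is a time $t_\eps\in(\frac12,1)$ such that
$w_\eps=v_\eps(\cdot,t_\eps)-x-y_\eps$ satisfies
\begin{equation}\label{eq:bv}
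|D(w_\eps-\chi_\eps)|(\Omega_0)\le3c_0 .
\end{equation}
Here $y_\eps\in\R^d$ is chosen so that $w_\eps$ has mean zero on $\Omega_0$. By (i)
and compactness in $BV$, a subsequence of $w_\eps$ converges in $L^1(\Omega_0)$ and
almost everywhere to some $w$. Lower semicontinuity gives $|Dw|(\Omega_0)\le3c_0$.

By (iii), on $Z_\eps$ the list $j^k\hX$ equals the list $P_0(x)$ of derivatives of
the identity map. The graph of $w_\eps$ over $Z_\eps$ therefore lies in
\[
Y_\eps=\Bigl\{\bigl(x,\ (G(\theta_i,x,t_\eps,P_0(x),\zeta))_{i\le d}-x-y_\eps\bigr):
\ x\in\Omega_0,\ \zeta\in\R^{d-1}\Bigr\}\subset\R^{2d}.
\]
These sets have dimension at most $2d-1$. They belong to a single definable family
with parameters $(\theta_1,\dots,\theta_d,t_\eps,y_\eps)$. Apply
Lemma~\ref{lem:flat}, with a number $\vartheta$ to be fixed below. After passing to a
further subsequence, the closures of the pieces $Y_\eps^j$ converge, in the sense of
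Kuratowski, to closed and possibly empty sets $Y^j$. The closures and the limits
still satisfy \eqref{eq:flat}.

Write $\nu_j=(\nu_j',\nu_j'')\in\R^d\times\R^d$. A $BV$ map $v$ is approximately
differentiable almost everywhere, and its approximate gradient $\nabla v$ is the
density of $Dv$ \cite[Theorem 3.83]{AFP}. Let $Y$ be a closed set satisfying
\eqref{eq:flat} with $\nu_j$. Taking difference quotients at density points of
$\{x:(x,v(x))\in Y\}$, we obtain
\begin{equation}\label{eq:tangent}
|\nu_j'+\nabla v(x)^T\nu_j''|\le\vartheta\,(1+|\nabla v(x)|)
\qquad\text{for almost every $x$ with }(x,v(x))\in Y .
\end{equation}

By \eqref{eq:bv} and Chebyshev's inequality, the set
\[
Z'_\eps=\{x\in Z_\eps:\ |\nabla w_\eps-\nabla\chi_\eps|+|\nabla w|\le s_0/2\}
\]
has measure at least $m_0-12c_0/s_0=m_0/2$. Hence the points that lie in infinitely
many $Z'_\eps$ form a set of positive measure. Choose such a point $x$ outside the
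countably many null sets met above. There is an index $j$ such that $x\in Z'_\eps$
and $(x,w_\eps(x))\in Y_\eps^j$ for infinitely many $\eps$. Then $(x,w(x))\in Y^j$.
For these $\eps$, and with $C_1=1+C_0+s_0$, \eqref{eq:tangent} gives
\[
|\nu_j'+\nabla w_\eps(x)^T\nu_j''|\le C_1\vartheta,\qquad
|\nu_j'+\nabla w(x)^T\nu_j''|\le C_1\vartheta .
\]
By (ii), the least singular value of $\nabla w_\eps(x)-\nabla w(x)$ is at least
$s_0/2$. Subtracting the two vectors, we get $|\nu_j''|\le4C_1\vartheta/s_0$. The
second inequality then gives $|\nu_j'|\le3C_1\vartheta$. If
$C_1\vartheta(3+4/s_0)<1$, this contradicts $|\nu_j|=1$.
\end{proof}

The networks in $\cH(N)$ are instances of one ansatz, and $c_0$ does not depend on
the ansatz. After the sources and the outputs are scaled by a common factor,
Theorem~\ref{thm:lower} gives the lower bound in \eqref{eq:main}.

\begin{remark}
Theorem~\ref{thm:lower} does not conflict with convergence for a fixed smooth motion.
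It shows that no error bound for the variables $|\phi|$ or $\operatorname{sign}\phi$,
such as \cite[Theorem 3.2]{BDZ}, can tend to zero uniformly over all motions. Using a
signed distance function or a learned level set function does not help, because $z$
is arbitrary. Nor do the $d$ components of $\hX$ serve as the required $d$ variables.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

The extended variable technique converges uniformly over all deformations of the
interface if and only if at least $d$ extended variables are allowed. The threshold
does not depend on the contrast. At the threshold the rate is already algebraic, the
lift may be taken affine in the extended variables, and such a rate is attained by
minimizing an empirical loss.

The results have some limits. Computing the variables \eqref{eq:z} takes $d$ solves
that resolve the geometry, and we have treated these solves as exact. What is
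independent of the geometry is the network size and the number of collocation points
for every further source. The exponents are small, depend on the contrast, and have
not been optimized. The event $\mathcal G$ depends on the coefficient, although the
bound on its probability does not. We have assumed homogeneous jump conditions and
have not estimated the optimization error. It would be interesting to know the best
exponent for exactly $d$ variables, and the corresponding threshold for the two-phase
Oseen equations considered in \cite{BDZ}.

\end{document}
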